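\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Darboux polynomials and first integrals of the oligopoly dynamical system with quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the continuous-time Cournot oligopoly of $n$ firms with linear demand and strictly convex quadratic costs, where each marginal cost at zero output is below the highest price. For $n\ge4$ and all such parameters, we prove that every Darboux polynomial is a linear combination of products of linear ones. For $n=3$ the same holds outside an explicit subset of a hypersurface in the parameter space. This proves, for these markets, a conjecture of Krawiec, Stachowiak and Szyd{\l}owski, made for three firms with generic parameters. The bound $n\ge4$ is sharp for our classification, and exceptional triopolies have irreducible Darboux polynomials of arbitrarily high degree. Where the classification holds, we find all rational first integrals. If, in addition, no two firms are almost identical, there is no Darboux first integral, even with exponential factors, and an interior equilibrium rules out Liouvillian integrability.
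\end{abstract}

\maketitle

\section{Introduction}

An oligopoly is a market supplied by a few firms, each large enough to move the price. In Cournot's model \cite{Cournot} the firms choose quantities. If each of them adjusts its output in the direction of its marginal profit, the market becomes a dynamical system \cite{Bischi}. For linear demand and quadratic costs this is a competitive Lotka--Volterra system, and its convergence to equilibrium is covered by known Lyapunov functions \cite{Goh,CJR}. Much less is known about its conserved quantities and invariant algebraic hypersurfaces, which constrain the way the equilibrium is approached.

Krawiec, Stachowiak and Szyd{\l}owski \cite{KSS} studied this question for three firms. Their theorem on first integrals excludes, for economic parameters, those analytic at the origin, and hence the polynomial ones. They also found linear Darboux polynomials and built rational first integrals from them for almost identical firms. After checking degrees two and three, they conjectured that for general parameters the linear Darboux polynomials generate all the others.

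Classifications without a bound on the degree exist for other Lotka--Volterra families. The closest is Moulin Ollagnier's solution of the Liouvillian integrability problem for homogeneous systems in three variables \cite{MO}. Further results concern skew-symmetric systems \cite{CD} and May--Leonard systems \cite{LV} in three variables, and cyclic systems in four \cite{Z}. In arbitrary dimension, the conditions for linear Darboux polynomials are given in \cite{QTMK,vdK}. That very general polynomial systems have few invariant hypersurfaces has been familiar since Jouanolou \cite{J}, but such statements do not decide the question for a given market.

Here we treat all degrees and any number $n\ge3$ of firms. For $n\ge4$ and strictly convex costs no genericity is needed, and for $n=3$ the excluded parameters are given explicitly. The proof selects a small invariant submarket and expands a Darboux polynomial in the outputs of the remaining firms. The first two terms already force a homogeneity under which the firms decouple. Expansion along invariant coordinate planes is a standard device, used for instance in \cite{MO}. The comparison of leading coefficients in Section~\ref{s:twins} comes from integration in finite terms \cite{Risch}, and the decoupled problem is solved by a known theorem of invariant theory \cite{DML}.

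\section{The oligopoly model}

\subsection{General model}

Firm $i=1,\dots,n$ produces $q_i$ at the cost $c_i+d_iq_i+e_iq_i^2$. The price is $a-bQ$, where $Q=q_1+\dots+q_n$, and the growth rate of $q_i$ is $\alpha_i$ times the marginal profit. Throughout the paper
\[
b>0,\qquad \alpha_i>0,\qquad d_i<a,\qquad e_i\ge0 .
\]
With time rescaled as in \cite{KSS}, the system is
\begin{equation}\label{sys}
\dot q_i=q_i\,(f_i-\delta_iq_i-\alpha_iQ),
\end{equation}
where
\[
f_i=\frac{\alpha_i(a-d_i)}{b}>0,\qquad
\epsilon_i=\frac{2\alpha_i(b+e_i)}{b}\ge2\alpha_i,\qquad
\delta_i=\epsilon_i-\alpha_i\ge\alpha_i .
\]
We call $\alpha_i$ the \emph{speed} of firm $i$ and denote the vector field by $X$. A nonzero complex polynomial $F$ is a \emph{Darboux polynomial} if $XF=KF$ for a polynomial $K$. The \emph{cofactor} $K$ has degree at most one. Each $q_i$ is an example.

\subsection{Almost identical firms}

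The \emph{type} of firm $i$ is the pair $(f_i,\alpha_i)$. We also identify a type with the set of its firms. Two firms of one type can have different $e_i$. They are called almost identical in \cite{KSS}, and we call them \emph{twins}. Twins $i,j$ give the Darboux polynomial \cite{KSS}
\[
F_{ij}=\delta_iq_i-\delta_jq_j\quad\text{with cofactor}\quad f_i-\alpha_iQ-\delta_iq_i-\delta_jq_j .
\]

\subsection{Regular markets}

Firms $i,j$ \emph{overlap} if $\alpha_i<\epsilon_j$ and $\alpha_j<\epsilon_i$. This always happens when their speeds differ by a factor less than two. A market is \emph{regular} if at least one of the following holds.
\begin{itemize}
\item[(R1)] $n\ge4$, and $e_i>0$ for every firm that has a twin.
\item[(R2)] $n=3$, $e_i>0$ for every firm that has a twin, and, with the numbering $\alpha_1\le\alpha_2\le\alpha_3$, the parameters lie outside the set
\begin{equation}\label{exc}
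f_1=f_2,\qquad \alpha_2<\min(\epsilon_1,\epsilon_2)\le\alpha_3 .
\end{equation}
\item[(R3)] There are at least four types.
\item[(R4)] Some two overlapping firms have different values of $f_i$.
\end{itemize}

\section{The first integral analysis}

The main result is the following.

\begin{thm}\label{t1}
In a regular market, every Darboux polynomial with cofactor $K$ is a linear combination of products of the polynomials $q_i$ and $F_{ij}$ ($i,j$ twins), each product having the cofactor $K$.
\end{thm}

The proof occupies Sections~\ref{s:darboux}--\ref{s:twins}. We first describe what it gives for first integrals. Put $u_i=1/(\delta_iq_i)$, so that $Xu_i=1-(f_i-\alpha_iQ)u_i$. Call a type $T=(f_T,\alpha_T)$ \emph{repeated} if it has at least two firms. For each such type fix two firms $i,j$ and put $w_T=u_i-u_j$. The ratios
\begin{equation}\label{ratios}
(u_i-u_k)/w_T,\qquad k\in T\setminus\{i,j\},
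\end{equation}
are first integrals, of the kind found in \cite{KSS}. Further, $M=\prod_iq_i^{1/\delta_i}$ satisfies $XM=(\bar f-\bar\alpha Q)M$ with $\bar f=\sum_i f_i/\delta_i$ and $\bar\alpha=1+\sum_i\alpha_i/\delta_i$. This gives the first integrals
\begin{equation}\label{mixed}
M^{\sigma}\prod_Tw_T^{\pi_T},\qquad\text{where}\quad \sigma(\bar f,\bar\alpha)=\sum_T\pi_T(f_T,\alpha_T).
\end{equation}

\begin{thm}\label{t2}
In a regular market, the field of rational first integrals is generated by \eqref{ratios} and by those functions \eqref{mixed} for which all $\sigma/\delta_i$ and $\pi_T$ are integers. The maximal number of functionally independent first integrals that are products of complex powers of Darboux polynomials is
\[
n-n_0+1-r_0\le n-2 .
\]
Here $n_0$ is the number of types, and $r_0$ is the rank of the family formed by $(\bar f,\bar\alpha)$ and the repeated types.
\end{thm}

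\begin{proof}
For $k,l\in T$, the polynomial $F_{kl}$ is $q_kq_lw_T$ times an affine function of the ratios. A product of powers of the $q_i$ and $F_{kl}$ is therefore $q^\nu\prod w_T^{\pi_T}$ times a function of the ratios. Its cofactor is
\[
\sum_i\nu_i(f_i-\delta_iq_i-\alpha_iQ)-\sum_T\pi_T(f_T-\alpha_TQ).
\]
This vanishes exactly when all $\delta_i\nu_i$ have a common value $\sigma$ satisfying \eqref{mixed}.

By Theorem~\ref{t1}, a Darboux polynomial is one product of the $q_i$ and $F_{kl}$, multiplied by an element of the stated field. A rational first integral is a quotient of two Darboux polynomials with equal cofactors, so it belongs to that field. Likewise, a first integral that is a product of complex powers is a function of \eqref{ratios} and \eqref{mixed}.

The ratios and the $w_T$ are $n-n_0$ independent functions. They are annihilated by $\sum\partial/\partial u_i$ and $M$ is not, so $M$ is independent of them. Condition \eqref{mixed} imposes $r_0$ linear equations, which gives the count. Finally $r_0\ge1$, and $r_0=2$ if $n_0=1$.
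\end{proof}

For markets without twins we prove more in Section~\ref{s:exp}.

\begin{thm}\label{t3}
Consider a regular market without twins. If $R$ is rational and $XR$ is a polynomial of degree at most one, then $R$ is constant. There is no nonconstant first integral $e^{\lambda t+R}\prod_jP_j^{\nu_j}$ with $R$ rational, $P_j$ polynomial and $\lambda,\nu_j\in\mathbb C$. If \eqref{sys} has an equilibrium with all $q_i>0$, it does not have $n-1$ functionally independent Liouvillian first integrals.
\end{thm}

\section{Darboux polynomials}\label{s:darboux}

\subsection{Invariant submanifolds}

We homogenize all polynomials with a new variable $q_0$. From now on the index $0$ counts as a type of its own, with $f_0=\alpha_0=0$, but not as a firm. Put $\theta_i=q_i\partial/\partial q_i$ and
\[
E=\sum_i\alpha_i\theta_i,\qquad D_0=-\sum_if_i\theta_i,\qquad D_i=\delta_i\theta_i+E\quad(i\ge1).
\]
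Then $X=-\sum_{i=0}^nq_iD_i$. For $K=\sum_{i=0}^np_iq_i$ we write
\[
\cL=K-X=\sum_{i=0}^nq_i\ell_i,\qquad \ell_i=D_i+p_i .
\]
The eigenvalues of $D_i$ and $\ell_i$ on a monomial $q^\mu$ are denoted by $D_i(\mu)$ and $\ell_i(\mu)$.

Let $S\subset\{0,\dots,n\}$. The subspace on which the variables outside $S$ vanish is invariant, and the flow on it is given by $X_S=-\sum_{i\in S}q_iD_i$. For $k\notin S$ we have $X_Sq_k=K_kq_k$, where $K_k$ is the restriction of $f_kq_0-\alpha_kQ$ to this subspace. It depends only on the type $T$ of $k$, and we also write $K_T$. A type is \emph{outer} if it has no member in $S$.

Let $\cA_S$ be the algebra generated by the $q_i^{\pm1}$ and $F_{ij}^{\pm1}$ with indices in $S$. A \emph{Darboux element} is a nonzero homogeneous $H\in\cA_S$ for which $X_SH/H$ is a linear form. We call $S$ a \emph{core} if it has the following two properties.
\begin{itemize}
\item[(C1)] Every Darboux element is an eigenfunction of $E$ and of $D_0$.
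\item[(C2)] Let $K$ be a linear form in the variables of $S$. Let $R$ and $H_T$, for $T$ outer, be homogeneous elements of $\cA_S$ with $\deg H_T=\deg R+1$. If
\[
(K-X_S)R=\sum_TH_T,\qquad X_SH_T=(K+K_T)H_T,
\]
then all $H_T$ vanish.
\end{itemize}

\subsection{Extension to $n$ dimensions}

\begin{prop}\label{p:ext}
If a core exists, the conclusion of Theorem~\ref{t1} holds.
\end{prop}

\begin{proof}
Let $S$ be a core, $y=(q_k)_{k\notin S}$ and $\cL_S=\sum_{i\in S}q_i\ell_i$. Consider a formal power series $G$ in $y$ over $\cA_S$, homogeneous in all the variables together, with $\cL G=0$. Write $G=G_r+G_{r+1}+\cdots$ by degree in $y$. Then
\begin{equation}\label{two}
\cL_SG_r=0,\qquad \cL_SG_{r+1}=-\sum_{k\notin S}q_k\ell_kG_r .
\end{equation}
For $H\in\cA_S$ we have $\cL_S(Hy^\nu)=y^\nu(K|_S-\sum\nu_kK_k-X_S)H$. So the nonzero coefficients of $G_r$ are Darboux elements. By (C1), each term of $G_r$ is an eigenfunction of $E$ and of every $\ell_k$ with $k\notin S$.

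Let $W$ be the set of $k\notin S$ having a twin in $S$. For $k\in W$ choose such a twin $j$ and put $\eta_k=\delta_kq_k/(\delta_jq_j)$. Then
\[
E\eta_k=0,\qquad X_S\eta_k=\delta_kq_k,\qquad X(1-\eta_k)=-\delta_kq_k(1-\eta_k).
\]
In particular $q_k\ell_kG_r=-\cL_S(\eta_k\ell_kG_r)/\delta_k$, so the terms with $k\in W$ can be absorbed into the left side of \eqref{two}. Applying (C2) to the coefficient of each $y^\nu$, we obtain
\[
\sum_{k\in T}q_k\ell_kG_r=0\quad\text{for every outer }T.
\]

Split $G_r$ according to the eigenvalue of $E$ and the exponents of the $q_k$, $k\in W$. Each part $U$ satisfies the last equations separately. Hence $\cL U=U\sum_{k\in W}\kappa_kq_k$ with constants $\kappa_k$, and
\[
U\prod_{k\in W}(1-\eta_k)^{-\kappa_k/\delta_k}
\]
is an eigenfunction of $E$ in the kernel of $\cL$. Subtracting these series from $G$ increases $r$. Thus $G$ is a $y$-adically convergent sum of such eigenfunctions, and $\cL E^mG=0$ for all $m$. It follows that the $E$-homogeneous components of a Darboux polynomial are Darboux polynomials with the same cofactor.

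We may therefore assume $\cL F=0$ and $EF=\omega F$. The only term of $\cL F$ of $E$-weight $\omega$ is $q_0\ell_0F$, so $\ell_0F=0$. Separating the other terms by their weights under $E$ and $D_0$ gives $\sum_{i\in T}q_i\ell_iF=0$ for each type $T$ of firms. Here $\ell_iF=\delta_i(\theta_i-N_i)F$ with $N_i=-(\omega+p_i)/\delta_i$, and the highest power of $q_i$ shows that $N_i=\deg_{q_i}F$.

Set $q_0=1$ and regard $F$ as a polynomial in $x_i=\delta_iq_i$. The polynomial
\[
\tilde F=F(x_1/z_1,\dots,x_n/z_n)\prod_iz_i^{N_i}
\]
is annihilated by $\sum_{i\in T}x_i\,\partial/\partial z_i$ for every $T$. The kernel of this derivation on $\mathbb C[x_i,z_i:i\in T]$ is generated by the $x_i$ and the $x_iz_j-x_jz_i$. This is Nowicki's conjecture, proved for example in \cite{DML}. The joint kernel is the tensor product of these kernels.

The generators are homogeneous in each pair $(x_i,z_i)$, and also for the two weights if the $z_i$ have weight zero. So $\tilde F$ is a combination of products of generators with the same degrees and weights as $\tilde F$. At $z_i=1$ each of them becomes a multiple of a product of the $q_i$ and $F_{ij}$, with cofactor $p_0-\omega Q-\sum N_i\delta_iq_i=K$.
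\end{proof}

\subsection{The choice of a core}

We use six configurations, relabelling the firms in each. In cases II--VI we assume that (R4) fails. Different types then have different speeds.
\begin{itemize}
\item[I.] $S=\{0,1,2\}$. Firms $1,2$ overlap, $f_1>f_2$, and $f_1$ is maximal among all such pairs.
\item[II.] $S=\{1,2,3\}$ with $\alpha_1<\alpha_2<\alpha_3<\min(\epsilon_1,\epsilon_2)$.
\item[III.] $S=\{1,2,3\}$ with $\epsilon_1\le\alpha_2<\alpha_3$, where $\alpha_3$ is the largest speed in the market. We write IIIa if $\alpha_3<\epsilon_2$ and IIIb otherwise.
\item[IV.] $S$ consists of two twins of the largest speed.
\item[V.] $S$ consists of two twins and a firm of another speed that overlaps both.
\item[VI.] $S$ consists of three twins and a faster firm, of the largest speed.
\end{itemize}
In IV--VI the twins are required to have $e_i>0$.

\begin{lem}\label{l:choice}
Every regular market contains one of these configurations.
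\end{lem}

\begin{proof}
Condition (R4) gives I, so suppose it fails. Under (R1) or (R2), order the speeds increasingly. If $\alpha_{n-1}=\alpha_n$ we have IV. Otherwise, if some $\epsilon_i\le\alpha_{n-1}$, the firms $i,n-1,n$ give III. In the remaining case the firms $1,\dots,n-1$ overlap pairwise. If $n=3$, this forces $f_1=f_2$, and since \eqref{exc} fails, all three firms overlap. So for every $n\ge3$ there is an overlapping triple. It gives II if it has three different speeds and V if it has two. If it has one, it gives VI together with firm $n$.

Under (R3), apply the same argument to one firm of each type. It produces II or III.
\end{proof}

To prove Theorem~\ref{t1} it remains to show that I--VI are cores.

\section{The case of different firms}\label{s:diff}

\subsection{Newton polygons}

In cases I--III, $\cA_S$ is the ring of Laurent polynomials in three variables. We study
\begin{equation}\label{eq}
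\sum_{i\in S}q_i\ell_iR=H
\end{equation}
for a homogeneous $R\ne0$. Let $\Sigma$ be the set of exponents occurring in $R$, let $m_i=\min_\Sigma\mu_i$, and let $\ev_i$ be the unit vectors. Put $\lambda_{ij}=D_i(\ev_i-\ev_j)$. Thus $\lambda_{0j}=f_j$, and $\lambda_{ij}=\epsilon_i-\alpha_j$ for $i\ge1$.

For $S=\{i,j,k\}$, an \emph{$i$-vertex} is a point of $\Sigma$ that is the unique minimizer of some combination of $\mu_j$ and $\mu_k$ with positive coefficients. An example is the point $v_{ij}$ obtained by minimizing first $\mu_k$ and then $\mu_j$.

\begin{lem}\label{l:newton}
\textup{(a)} At an $i$-vertex $v$, either $\ell_i(v)=0$ or $q_iq^v$ occurs in $H$.

\textup{(b)} Let $p_i$ be real. If $\lambda_{ij},\lambda_{ik}\ge0$, then $\max_\Sigma\ell_i$ is attained at an $i$-vertex. If $\lambda_{ij},\lambda_{ik}\le0$, the same holds for the minimum.

\textup{(c)} Suppose that all exponents of $q_k$ in $H$ are at least $m_k+2$. Suppose also that $\lambda_{ij}\lambda_{ji}\ne0$, and that $A=\lambda_{ik}/\lambda_{ij}$ and $B=\lambda_{jk}/\lambda_{ji}$ lie in $[0,1)$. Then
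\begin{equation}\label{balance}
B\,\ell_k(v_{ij})+A\,\ell_k(v_{ji})=0 .
\end{equation}
\end{lem}

\begin{proof}
(a) The points $v+\ev_i-\ev_j$ and $v+\ev_i-\ev_k$ are not in $\Sigma$, so only one term contributes to $q_iq^v$.

(b) On $\Sigma$ we have $\ell_i=\mathrm{const}-\lambda_{ij}\mu_j-\lambda_{ik}\mu_k$. A small generic perturbation of the two coefficients selects an $i$-vertex.

(c) Let $U$ and $V$ be the parts of $R$ with $\mu_k=m_k$ and $\mu_k=m_k+1$. Then
\[
(q_i\ell_i+q_j\ell_j)U=0,\qquad (q_i\ell_i+q_j\ell_j)V=-q_k\ell_kU .
\]
Put $x=\lambda_{ji}q_j/(\lambda_{ij}q_i)$ and $U=q^{v_{ij}}P(x)$, with $P$ a polynomial of degree $c$. By (a), $\ell_i(v_{ij})=\ell_j(v_{ji})=0$, so the first equation reads $(1-x)P'=-cP$. Hence $\ell_kU/U=(\xi-\zeta x)/(1-x)$, where $\xi=\ell_k(v_{ij})$ and $\zeta=\ell_k(v_{ji})$. Write $V/U=q_kh(x)/(\lambda_{ij}q_i(1-x))$ with $h$ rational. The second equation becomes
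\[
x(1-x)h'+(A+Bx)h=\xi-\zeta x .
\]
A pole of order $N\ge1$ at $0$, $1$ or $\infty$ would require $N=A$, $N=-A-B$ or $N=B$ respectively, and other poles are impossible. So $h$ is constant, $\xi=Ah$ and $\zeta=-Bh$.
\end{proof}

The $p_i$ will always be real. When $H=0$ this follows from (a). We apply (c) with $(i,j,k)=(0,1,2)$ in case I, $(1,2,3)$ in case II and $(1,3,2)$ in case III. The pairs $(A,B)$ are, respectively,
\[
\Bigl(\frac{f_2}{f_1},\frac{\epsilon_1-\alpha_2}{\epsilon_1}\Bigr),\qquad
\Bigl(\frac{\epsilon_1-\alpha_3}{\epsilon_1-\alpha_2},\frac{\epsilon_2-\alpha_3}{\epsilon_2-\alpha_1}\Bigr),\qquad
\Bigl(\frac{\alpha_2-\epsilon_1}{\alpha_3-\epsilon_1},\frac{\epsilon_3-\alpha_2}{\epsilon_3-\alpha_1}\Bigr).
\]
In each case $0\le A<1$ and $0<B<1$.

\begin{lem}\label{l:zero}
With this choice of $k$, let all exponents of $q_k$ in $H$ be at least $m_k+2$. In cases I, II and IIIa assume $\ell_k\le0$ on $\Sigma$. In case IIIb assume $\ell_1(v_{12})=\ell_2(v_{21})=\ell_2(v_{23})=0$. Then the three functions $\ell_i,\ell_j,\ell_k$ have a common zero in $\Sigma$ with $\mu_k=m_k$.
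\end{lem}

\begin{proof}
In cases I, II and IIIa, \eqref{balance} gives $\ell_k(v_{ij})=0$. We have $v_{ji}=v_{ij}+c(\ev_j-\ev_i)$ with $c\ge0$, so $\ell_k(v_{ji})=c(\alpha_j-\alpha_i)$. Since $\alpha_j>\alpha_i$, it follows that $c=0$, and $v_{ij}=v_{ji}$ is the required point.

In case IIIb, $\ell_2=\mathrm{const}-(\epsilon_2-\alpha_1)\mu_1+(\alpha_3-\epsilon_2)\mu_3$ on $\Sigma$. The difference $v_{21}-v_{23}$ has first coordinate $\ge0$ and third coordinate $\le0$. As $\ell_2$ vanishes at both points, they coincide. This point $v$ minimizes both $\mu_1$ and $\mu_3$. Put $d=v_2-m_2$. If $d=0$, then $\Sigma=\{v\}$ and we are done. Suppose $d>0$, and write
\[
v_{13}=v+d(\ev_1-\ev_2)+t(\ev_3-\ev_1),\qquad
v_{31}=v+d(\ev_3-\ev_2)+t'(\ev_1-\ev_3),
\]
with $t,t'\ge0$. Since $\ell_1(v)\ge\ell_1(v_{12})=0=\ell_1(v_{13})$, we get $t\le Ad$. As $A\le(\alpha_2-\alpha_1)/(\alpha_3-\alpha_1)$,
\[
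\ell_2(v_{13})=-d(\epsilon_2-\alpha_1)+t(\alpha_3-\alpha_1)\le-d\delta_2,\qquad
\ell_2(v_{31})\le d(\alpha_3-\alpha_2).
\]
Also $A<\alpha_2/\alpha_3$ and $B>1-\alpha_2/\alpha_3$. The left side of \eqref{balance} is therefore less than $d(1-\alpha_2/\alpha_3)(\alpha_2-\delta_2)\le0$, a contradiction.
\end{proof}

We shall use one elementary fact repeatedly. If $\mu$ is supported in $S$ and $D_i(\mu)=\kappa$ for all firms $i\in S$, then for these firms
\begin{equation}\label{sign}
\delta_i\mu_i=\frac{\kappa}{1+\sum_{j\in S\setminus\{0\}}\alpha_j/\delta_j}.
\end{equation}
In particular their exponents all have the sign of $\kappa$.

\subsection{Cases I--III}

\begin{prop}\label{p:diff}
In cases I--III every Darboux element is a monomial, and $S$ is a core.
\end{prop}

\begin{proof}
Let $H=0$ in \eqref{eq}. By Lemma~\ref{l:newton}(a,b), Lemma~\ref{l:zero} applies, and $\Sigma$ contains a common zero $v$. By \eqref{sign} there is only one common zero of the given degree. Removing the term $q^v$ from $R$ leaves a solution without that term, which must be zero. This proves the first claim and (C1).

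Suppose that (C2) fails. Among the outer types with $H_T\ne0$ choose one, $(g,\gamma)$, of largest speed, and divide by the monomial $H_T$. We get \eqref{eq} with
\begin{equation}\label{test}
\deg R=-1,\qquad \ell_i=D_i+\gamma\quad(i\ge1),\qquad \ell_0=D_0-g .
\end{equation}
Now $H$ is $1$ plus multiples of monomials $q^\mu\neq1$ of degree zero, one for each remaining type $(g',\gamma')$. They satisfy $D_i(\mu)=\gamma'-\gamma\le0$ for the firms in $S$, so by \eqref{sign} all these firms have $\mu_i\le-1$. In cases II and III this is impossible, and $H=1$. In case I it gives $\mu_0\ge2$ and $\gamma>\epsilon_1+\alpha_2$. The constant term of $H$ shows that some $-\ev_i$ lies in $\Sigma$, so all $m_i\le0$.

Let $S=\{i,j,k\}$, where $i,j$ are firms, and suppose $m_k=0$. Setting $q_k=0$ gives $(q_i\ell_i+q_j\ell_j)R=1$. Then $1/q_j$ or $1/q_i$ occurs in $R$. In the first case the term with the highest power of $q_i$ is $q_i^Nq_j^{-N-1}$ with $N\ge0$, and $\ell_i$ vanishes on it. The second case is symmetric. Hence
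\begin{equation}\label{pair}
m_k=0\ \Longrightarrow\ \gamma=\alpha_j-N\lambda_{ij}\ \text{ or }\ \gamma=\alpha_i-N\lambda_{ji},\quad\text{for an integer }N\ge0 .
\end{equation}

\emph{Case I.} Here $\gamma>0$. We first show, using only \eqref{test} and that $H-1$ has positive exponents of $q_0$, that
\begin{equation}\label{slow}
m_0=0,\qquad \gamma\le\max(\alpha_1,\alpha_2).
\end{equation}
If $m_0<0$, then $v=v_{12}$ satisfies $v_1+v_2\ge0$ and
\[
0=\ell_1(v)=\epsilon_1v_1+\alpha_2v_2+\gamma>(\epsilon_1-\alpha_2)v_1 .
\]
So $v_1<0$. Likewise $v'=v_{21}$ has $v_2'<0$. But $v_1+v_2'\ge v_1'+v_2'\ge0$. Hence $m_0=0$, and \eqref{pair} completes the proof of \eqref{slow}.

It follows that $H=1$, $\gamma<\min(\epsilon_1,\epsilon_2)$ and $-\ev_0\notin\Sigma$. Since $\ell_i(-\ev_i)=\gamma-\epsilon_i<0$ for $i=1,2$, Lemma~\ref{l:newton} gives $\ell_0,\ell_1,\ell_2\le0$ on $\Sigma$. We now set $q_0=1$ and write exponents as $(\mu_1,\mu_2)$, with $\mu_1+\mu_2\le-1$.

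If $m_2\le-2$, Lemma~\ref{l:zero} gives a common zero. By \eqref{sign} it has $\mu_1,\mu_2<0$, so $\gamma=-\epsilon_1\mu_1-\alpha_2\mu_2>\epsilon_1$, which is false.

If $m_2=-1$, then $v_{10}=(t,-1)$ with $t\le0$ and $\epsilon_1t=\alpha_2-\gamma>-\epsilon_1$. Thus $\gamma=\alpha_2$. Also $v_{01}=(-N,-1)$ with $N\ge0$ and $g=f_2+Nf_1$. Since the type is outer, $N\ge1$. A firm of this type overlaps firm $2$ and has $g>f_1$, contrary to the choice of $S$.

If $m_2=0$, then $v_{01}=(-N,0)$ with $N\ge1$ and $g=Nf_1$. As $\ell_0\le0$ and $f_2<f_1$, we can write
\[
R=C\sum_{t=1}^N(\xi_t+\zeta_tq_2)(-q_1)^{-t}+O(q_2^2),\qquad C\neq0,\quad \xi_N=1,\quad\zeta_1=0 .
\]
With $\xi_{N+1}=\zeta_{N+1}=0$, equation \eqref{eq} gives for $1\le t\le N$
\begin{align*}
f_1(N-t)\,\xi_t&=((t+1)\epsilon_1-\gamma)\,\xi_{t+1},\\
(f_1(N-t)+f_2)\,\zeta_t&=((t+1)\epsilon_1-\alpha_2-\gamma)\,\zeta_{t+1}-(t\alpha_1-\gamma)\,\xi_t .
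\end{align*}
All $\xi_t$ are positive. So $(-1,0)\in\Sigma$, and $\ell_2\le0$ gives $\gamma\le\alpha_1$. Moreover $N\alpha_1>\gamma$, because $(g,\gamma)\ne(f_1,\alpha_1)$. Thus $\zeta_N<0$, and by descending induction $\zeta_1<0$, a contradiction.

\emph{Case II.} Here $\gamma\ge0$ differs from $\alpha_1,\alpha_2,\alpha_3$. By Lemma~\ref{l:newton}, $\max_\Sigma\ell_i$ is $0$ or $\gamma-\epsilon_i$. Take $-\ev_j\in\Sigma$ and $i\ne j$. Then $\ell_i(-\ev_j)=\gamma-\alpha_j>\gamma-\epsilon_i$, which forces $\gamma\le\alpha_j$. Hence all three $\ell_i$ are $\le0$ on $\Sigma$. By \eqref{sign} there is no integer common zero of degree $-1$, so Lemma~\ref{l:zero} gives $m_3\ge-1$.

Let $v=v_{32}$ and suppose $\ell_3(v)=0$. Then $\delta_iv_i\le\delta_3v_3$ for $i=1,2$, so $v_3\ge0$. On the other hand,
\[
(\epsilon_3-\alpha_2)v_3=\alpha_2-\gamma+m_1(\alpha_2-\alpha_1)\le\alpha_2<\epsilon_3-\alpha_2 .
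\]
Thus $v_3=0$ and $v\in\{-\ev_1,-\ev_2\}$. This gives $\gamma\in\{\alpha_1,\alpha_2\}$, which is false. So $v_{32}=-\ev_3$ by Lemma~\ref{l:newton}(a), whence $m_1=0$ and $m_3=-1$. But then $v_{21}=-\ev_3$, and $\ell_2(v_{21})=\gamma-\alpha_3\ne0$ contradicts Lemma~\ref{l:newton}(a).

\emph{Case III.} Here $0\le\gamma<\alpha_3$ and $\gamma\ne\alpha_1,\alpha_2$. Again there is no integer common zero, so it suffices to verify the hypotheses of Lemma~\ref{l:zero}. For $S=\{i,j,k\}$ we have
\begin{equation}\label{neg}
\epsilon_i\le\alpha_j\ \text{ and }\ \gamma<\alpha_j\quad\Longrightarrow\quad m_k<0 .
\end{equation}
Indeed, \eqref{pair} would otherwise give $\gamma\ge\alpha_j$, or $\gamma=\alpha_i$, or $\gamma\le2\alpha_i-\epsilon_j<0$.

In particular $m_2<0$. If $m_2=-1$, then $v_{31}=(-t,-1,t)$ with $t(\epsilon_3-\alpha_1)=\alpha_2-\gamma$. This has no integer solution, since $0<|\alpha_2-\gamma|<\alpha_3<\epsilon_3-\alpha_1$. Thus $m_2\le-2$.

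In case IIIa we have $\gamma<\epsilon_2$, so $\ell_2\le0$ on $\Sigma$, as required. In case IIIb, \eqref{neg} gives $m_1<0$, and also $m_3<0$ if $\gamma<\alpha_2$. If $\gamma>\alpha_2$, then $v=v_{23}$ satisfies
\[
0=\ell_2(v)\ge\gamma-\alpha_1+(\alpha_3-\epsilon_2)v_3 ,
\]
and again $m_3<0$. So no $v_{ij}$ equals $-\ev_i$, and Lemma~\ref{l:newton}(a) gives the required equalities.
\end{proof}

\subsection{Exponential factors}\label{s:exp}

\begin{lem}\label{l:exp}
In cases I--III, if $R\in\cA_S$ has degree zero and $X_SR$ is a linear form, then $R$ is constant.
\end{lem}

\begin{proof}
Use \eqref{eq} with $\ell_i=D_i$, and add a constant to $R$ so that $0\in\Sigma$. Then $\ev_j-\ev_i$ is not an $i$-vertex, so $D_i$ vanishes at every $i$-vertex. It suffices to show that no $\ev_i-\ev_j$ with $i\ne j$ lies in $\Sigma$. For then $X_SR=0$, and $R$ is a monomial by Proposition~\ref{p:diff}.

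In cases I and II we have $D_i\le0$ on $\Sigma$, whereas $D_i(\ev_i-\ev_j)>0$. In case III we have $D_1\ge0$ and $D_3\le0$ on $\Sigma$, which excludes $j=3$ and $j=1$. To exclude $j=2$ we show $m_2=0$. If $m_2=-1$, the first coordinate of $v_{31}$ would be $B\notin\mathbb Z$. If $m_2\le-2$, Lemma~\ref{l:zero} would give a nonzero common zero, contrary to \eqref{sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Without twins, Lemma~\ref{l:choice} gives one of I--III, so Theorems~\ref{t1} and \ref{t2} are already proved for this market. By \eqref{sign}, applied to all the firms, distinct monomials in $q_1,\dots,q_n$ have distinct cofactors. Hence the only irreducible Darboux polynomials are the $q_i$.

Let $J=e^R\prod P_j^{\nu_j}$, with distinct irreducible $P_j$ and $\nu_j\ne0$, and suppose that $X\log J$ is a polynomial of degree at most one. An irreducible polynomial that is not Darboux produces a pole of order at least two in $X\log J$ if it divides the denominator of $R$. Otherwise it produces a simple pole if it is one of the $P_j$. So $J$ is a multiple of $e^Rq^\nu$, where $R$ is a Laurent polynomial and $XR=L$ has degree at most one.

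Homogenize $R$ to degree zero, and let $r$ be its lowest degree in $y$. Equations \eqref{two} hold for $R$ with $K=0$, apart from the terms of $L$. Suppose $r<0$, and let $q^\mu$ occur in the lowest part of $R$. By Proposition~\ref{p:diff}, $D_i(\mu)=0$ for $i\in S$. By (C2), $D_k(\mu)=0$ for $k\notin S$ as well, unless the $y$-part of $q^\mu$ is $1/q_k$. Not all $D_i(\mu)$ vanish, so the $y$-part is some $1/q_k$, and $D_k(\mu)\ne0$.

Now apply \eqref{sign} to the degree-one monomial $q_kq^\mu$, with $\kappa=\alpha_k$. In cases II and III this is impossible. In case I it gives $\mu_1,\mu_2\ge1$, $\mu_0<0$ and $\alpha_k\ge\epsilon_1+\alpha_2$. Let $R^\circ$ be the coefficient of $y^0$ in $R$. Then $X_SR^\circ$ is $L|_S$ plus nonzero multiples of these monomials $q_kq^\mu$, which are distinct because their cofactors are the $K_k$. Divide by the term with the least $\mu_0$, which is unique by \eqref{sign}. We obtain \eqref{eq} and \eqref{test} with $\gamma=\alpha_k$, and $H-1$ has positive exponents of $q_0$. This contradicts \eqref{slow}.

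Hence $r\ge0$. By Lemma~\ref{l:exp}, $R^\circ$ is constant and $L|_S=0$. For $k\notin S$, apply (C2) to the coefficient of $y^\nu=q_k$. The term belonging to the type of $k$ is, up to sign, the coefficient of $q_k$ in $L$, so it vanishes. Thus $L=0$, and $R$ is constant by Theorem~\ref{t2}.

We have shown that $J$ is a multiple of $q^\nu$. If $e^{\lambda t}J$ is a first integral, then $D_i(\nu)=0$ for all firms, so $\nu=0$ and $\lambda=0$.

Finally, Zhang \cite[Theorem 1.2]{Zhang} proved that a polynomial system in $\mathbb C^n$ with $n-1$ functionally independent Liouvillian first integrals has a Jacobi multiplier of the form $J=e^R\prod P_j^{\nu_j}$. This means $X\log J=-\operatorname{div}X$, so $J$ is a multiple of $q^\nu$. At a positive equilibrium $q^*$ we would have $X\log J=0$, whereas $-\operatorname{div}X=\sum\epsilon_iq_i^*>0$.
\end{proof}

\section{The case of almost identical firms}\label{s:twins}

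\subsection{Reduction to one variable}

In cases IV--VI let the twins be $1,\dots,m$, where $m\in\{2,3\}$, and let $\alpha$ be their speed. Since $e_i>0$, we have $\delta_i>\alpha$. In V and VI denote the remaining firm by $*$ and its speed by $\beta$, and put $\lambda=\epsilon_*-\alpha>0$. Define
\[
w=u_1-u_2,\qquad s=\frac{u_1}{w},\qquad s_i=\frac{u_1-u_i}{w},\qquad z=\frac1{wq_*},\qquad\partial=wX_S .
\]
Thus $s_1=0$ and $s_2=1$. Let $\Bbbk=\mathbb C$ if $m=2$ and $\Bbbk=\mathbb C(s_3)$ if $m=3$. Summing $Q$ over $S$ only, we have $X_Su_i=1+\alpha Qu_i$ and $X_Sw=\alpha Qw$. With $\rho=\sum_{i=1}^m1/(\delta_i(s-s_i))$ this gives
\[
\partial s=1,\qquad\partial s_i=0,\qquad wQ=\rho+1/z,\qquad\partial z=(\beta-\alpha)\rho z+\lambda .
\]
If $H\in\cA_S$ has degree $d$, then $w^dH\in\Bbbk(s)[z,1/z]$. In case IV the variable $z$ and the terms containing it are absent. A prime denotes $d/ds$.

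\begin{lem}\label{l:ode}
The equation $r'+\kappa\rho r=1$ has no solution in $\Bbbk(s)$ if $m=2$ and $0<|\kappa|<\min(\delta_1,\delta_2)$, or if $m=3$ and $\kappa<0$.
\end{lem}

\begin{proof}
A finite pole of order $N$ can only lie at some $s_i$, and then $N=\kappa/\delta_i$, which is excluded. So $r$ is a polynomial. It vanishes at every $s_i$, hence has degree $N\ge2$, and its leading term gives $N=-\kappa\sum1/\delta_i$. This is impossible in the first case.

In the second case let $\Lambda=d/ds+\kappa/(\delta_1s)+\kappa/(\delta_2(s-1))$ and $\phi=(1-s/s_3)^{\kappa/\delta_3}$. Then $\Lambda(r\phi)=\phi$. Expand in powers of $1/s_3$. Since $\kappa<0$, the coefficients of $\phi$ are nonzero multiples of $1,s,s^2,\dots$, so $\Lambda$ maps $s(s-1)\mathbb C[s]$ onto $\mathbb C[s]$. But $\Lambda$ lowers every sufficiently large degree by exactly one. For large $N$, the $(N+1)$-dimensional space of polynomials of degree at most $N$ would thus lie in the image of an $N$-dimensional space.
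\end{proof}

In cases V and VI the lemma applies to $\kappa=\alpha-\beta$. In V this follows from the overlap if $\beta>\alpha$, and from $\alpha<\delta_i$ otherwise.

\subsection{Cases IV--VI}

\begin{prop}
In cases IV--VI, $S$ is a core.
\end{prop}

\begin{proof}
The operators $E$ and $D_0$ annihilate $\Bbbk(s)$, and $w$ and $z$ are their eigenfunctions. This gives (C1) in case IV. In V and VI, let $H$ be a Darboux element of degree $d$. Write $w^dH=z^jh(s)P$, where $P=z^N+gz^{N-1}+\cdots\in\Bbbk(s)[z]$ has a nonzero constant term. The quotient $\partial P/P$ lies in $\Bbbk(s)+\mathbb C/z$. It has no pole at $z=0$, so by the leading term it equals $N(\beta-\alpha)\rho$. If $N\ge1$, the next term gives $g'+(\alpha-\beta)\rho g=-N\lambda$, contrary to Lemma~\ref{l:ode}. Hence $H=w^{-d}z^jh(s)$, which proves (C1).

Suppose (C2) fails. Let $\Gamma$ be the set of speeds of the outer types with $H_T\ne0$. These speeds are nonnegative, distinct, and different from the speeds in $S$. Choose $\gamma\in\Gamma$, with type $T$, and write $R=-wrH_T$. Then $r\in\Bbbk(s)[z,1/z]$ and
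\[
\partial r+(\alpha-\gamma)wQ\,r=\sum_{T'}H_{T'}/H_T .
\]
The summand $h$ of speed $\gamma'$ satisfies $\partial h=(\gamma-\gamma')wQ\,h$.

In case IV, $\Gamma\subset[0,\alpha)$. The residue of $h'/h$ at $s=0$ is the integer $(\gamma-\gamma')/\delta_1$, so $\gamma'=\gamma$. The equation is then $r'+(\alpha-\gamma)\rho r=1$, contrary to Lemma~\ref{l:ode}.

In cases V and VI the summands are $z^jh_j(s)$, where
\[
j=\frac{\gamma-\gamma'}{\lambda}\in\mathbb Z,\qquad h_j=C_j\prod_i(s-s_i)^{j\delta_*/\delta_i},\qquad C_j\in\Bbbk,\qquad h_0=1 .
\]
Put $h_j=0$ for all other $j$. For $r=\sum r_j(s)z^j$ we obtain
\begin{equation}\label{rec}
r_j'+\bigl(\alpha-\gamma+j(\beta-\alpha)\bigr)\rho\,r_j+\bigl(\alpha-\gamma+(j+1)\lambda\bigr)r_{j+1}=h_j .
\end{equation}
Looking at the lowest nonzero $r_j$, and then at $j=0$, we see the following.
\begin{itemize}
\item[($\dagger$)] If $h_j=0$ for $j<0$, and $\alpha-\gamma+j\lambda\ne0$ for $j\le0$, then $r_j=0$ for $j\le0$ and $r_1$ is a nonzero constant.
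\end{itemize}

Suppose first that $\max\Gamma>\max(\alpha,\beta)$, which can happen only in case V. Take $\gamma=\max\Gamma$. Then ($\dagger$) applies, and all $h_j$ are regular at $s=0$. If $j\ge1$ and $r_j$ has order exactly $1-j$ at $s=0$, the sum of the first two terms of \eqref{rec} has order exactly $-j$, because
\[
1-j+\frac{\alpha-\gamma+j(\beta-\alpha)}{\delta_1}=\frac{(j-1)(\beta-\epsilon_1)+\beta-\gamma}{\delta_1}<0 .
\]
So $r_{j+1}$ has order $-j$. By induction infinitely many $r_j$ are nonzero, which is impossible.

Otherwise $\max\Gamma<\max(\alpha,\beta)$. Take $\gamma=\min\Gamma$, so that $h_j=0$ for $j>0$. Let $N$ be the largest index with $r_N\ne0$. Since $h_0=1$, we have $N\ge0$. If $N\ge2$, then \eqref{rec} for $j=N$ and $j=N-1$ shows that $g=r_{N-1}/r_N$ satisfies
\[
g'+(\alpha-\beta)\rho g=-(\alpha-\gamma+N\lambda).
\]
The right side is nonzero because $\alpha+\lambda=\epsilon_*>\gamma$. This contradicts Lemma~\ref{l:ode}, so $N\le1$.

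If $\beta<\alpha$, then $N=0$ is excluded by Lemma~\ref{l:ode} with $\kappa=\alpha-\gamma$. For $N=1$ we get $r_1'+(\beta-\gamma)\rho r_1=0$, which is impossible since $0<|\beta-\gamma|<\delta_1$.

If $\beta>\alpha$, then $\lambda>\beta$. Hence $\Gamma=\{\gamma\}$ and $0<|\alpha-\gamma|<\lambda$, so ($\dagger$) applies. Equation \eqref{rec} for $j=1$ now reads $(\beta-\gamma)\rho r_1=0$, which is false.
\end{proof}

Together with Lemma~\ref{l:choice} and Propositions~\ref{p:ext} and \ref{p:diff}, this completes the proof of Theorem~\ref{t1}. The next two examples show that neither hypothesis in (R1) can be dropped.

\subsection{Exceptional triopolies}

Take twins $1,2$ of speed $\alpha$ and a third firm of speed $\beta$, with all $e_i>0$ and $f_1=f_2=f_3=f$. Let $\delta_1/\delta_2$ be irrational, and choose $\beta$ so that $(\beta-\alpha)(1/\delta_1+1/\delta_2)$ equals a given integer $N\ge2$. For $S=\{1,2,3\}$, the field $X$ differs from $X_S$ by a multiple of the Euler field. They thus have the same homogeneous Darboux polynomials, and the example falls within the class studied in \cite{MO}.

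The map $r\mapsto r'+(\alpha-\beta)\rho r$ sends the multiples of $s(s-1)$ of degree at most $N$ to the polynomials of degree at most $N-2$. Both spaces have dimension $N-1$, and the map is injective because $(\beta-\alpha)/\delta_1\notin\mathbb Z$. So some $r$, necessarily of degree $N$, is mapped to $1$. Then $\partial(z-\lambda r)=(\beta-\alpha)\rho\,(z-\lambda r)$. Removing the factors $q_i$ and $F_{12}$ leaves a Darboux polynomial
\[
F_{12}^{N-1}+q_3P(q_1,q_2),
\]
where $P$ is a form of degree $N-2$ not divisible by $F_{12}$. It is irreducible, of degree $N-1$.

If the conclusion of Theorem~\ref{t1} held, its two $E$-homogeneous components would have equal cofactors, and $r/z$ would be a first integral. However, $\partial(r/z)=(z-\lambda r)/z^2\ne0$.

There are also examples with integer parameters. For speeds $(1,1,4)$ and $(\epsilon_1,\epsilon_2,\epsilon_3)=(3,3,9)$, the quadric $(q_1-q_2)^2+8q_3(q_1+q_2)$ has the cofactor $2f-6q_1-6q_2-10q_3$.

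\subsection{Identical firms with linear cost function}

Let $\alpha_i=\delta_i=1$ and $f_i=f$ for all $i$. For $n=3$ this is a symmetric May--Leonard system, a family studied in \cite{LV}. For any $n\ge2$ put
\[
\Pi=\prod_iu_i,\qquad P=\int_0^{u_1}\prod_i(x+u_i-u_1)\,dx .
\]
Then $XP=\Pi+(n+1)(Q-f)P$ and $X\Pi=f\Pi+(n+1)(Q-f)\Pi$. Hence
\[
\frac{\Pi-fP}{(u_1-u_2)^{n+1}}
\]
is a rational first integral. It is not homogeneous of degree zero, so it is independent of the $n-2$ ratios \eqref{ratios}. This market has $n-1$ independent rational first integrals, which exceeds the bound of Theorem~\ref{t2}.

\section{Conclusions}

For linear demand, strictly convex quadratic costs and $d_i<a$, the results are as follows.
\begin{itemize}
\item With four or more firms, the $q_i$ and $F_{ij}$ generate all Darboux polynomials, for all values of the parameters. With three firms this holds outside the set \eqref{exc}, which lies in the hypersurface $f_1=f_2$. This proves the conjecture of \cite{KSS} for these markets.
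\item In the same range, all rational first integrals come from \eqref{ratios} and \eqref{mixed}. They require twins, and there are at most $n-2$ independent ones. When all firms are twins, the integrals found in \cite{KSS} generate the whole field.
\item In the same range and without twins, there is no Darboux first integral, with or without exponential factors. If there is also an equilibrium in which all firms are active, the system is not Liouvillian integrable.
\end{itemize}

We have not classified the markets that are not regular. They are found among the duopolies, the triopolies in \eqref{exc}, and the markets with at most three types in which a twin has a linear cost. The examples above show that the last two classes contain further invariants.

\end{document}
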